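# On the Number of Variables in Unconstrained Squared-Variable Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squaring the variables turns a problem with nonnegativity constraints into an unconstrained problem, and it preserves approximate second-order optimality. For other linear constraints, the squared-slack formulation leaves equality constraints behind. We ask how many variables are needed to remove these too. Consider $C^2$ maps from a ball of radius $R\ge1$ in $\mathbb R^N$ to the simplex of dimension $n\ge2$, with image not confined to the boundary. Require them to transfer approximate second-order conditions with at most four times the error constant of squared variables. We show that the least possible $N$ is $\Theta(nR)$, with absolute constants. The lower bound is topological. The upper bound is attained by a rational map with uniformly bounded derivatives. If a map is defined on all of $\mathbb R^N$ and its error constant is only locally bounded, we show that arbitrarily small perturbations can make warm-started gradient flow diverge within $O(N/n)$ linear programs. This order is also sharp. Every fixed simple polytope other than a combinatorial cube needs $\Omega(R/\log R)$ variables when the error constant and the derivative of the map are bounded.

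## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth, and let $c:\mathbb R^n\to\mathbb R^m$ have affine components $c_i(x)=a_i^Tx+b_i$. We study the linearly constrained problem
$$\min_x\ f(x)\quad\text{s.t.}\quad x\in P:=\{x\mid c(x)\ge0\}.\tag{LC}$$
Its squared-slack formulation is
$$\min_{x,y}\ f(x)\quad\text{s.t.}\quad c(x)=y\odot y.\tag{SSV}$$
To remove all constraints, one substitutes $x=\varphi(v)$ for a map $\varphi$ with values in $P$:
$$\min_{v\in\mathbb R^N}\ F(v):=f(\varphi(v)).\tag{SUB}$$

Ding and Wright [7] analyze (SSV), and also (SUB) with $\varphi(v)=v\odot v$ when $P$ is the orthant. They show that second-order necessary (2N) points of these formulations correspond to weak 2N points of the original problem [7, Theorems 2.3 and 3.3]. Under linear independence of the nearly active constraint gradients, approximate 2N points transfer as well [7, Theorem 3.6]. Their unconstrained formulation covers only nonnegativity constraints, which raises the question of how far it extends.

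Substitutions such as $x_i=\sin^2v_i$ for two-sided bounds go back at least to Box [2]. For the simplex, Li, McKenzie, and Yin [14] square the variables and keep a sphere constraint. Kumar et al. [11] treat products of simplices, again on a manifold. Levin, Kileel, and Boumal [12] characterize the parametrizations that send exact second-order points to stationary points. Lezcano-Casado [13] avoids the degeneration of a fixed parametrization of a manifold by recentering it during the run. We know of no earlier bound relating the number of variables in (SUB) to the size of the region in which its approximate 2N points can be trusted.

Qualitative obstructions of a related kind are classical; Gottlieb [8] gives one for robot arms. A map from $\mathbb R^N$ to the sphere $S^n$, $n\ge2$, cannot be a uniform submersion. It would be a fibration [16], and its fiber would have the homology of the loop space of $S^n$, which is nonzero in infinitely many degrees [18]. We make this obstruction quantitative, without assuming that $\varphi$ factors through a sphere or is built from squares.

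Several of our tools come from geometry. Our cycles are of the type used by Bott and Samelson [1]; see also Grove and Halperin [10]. Comparing homology with path length is an idea of Gromov [9]. The role of flag polytopes is known from reflection groups [6]. Our construction is a finite-dimensional analogue of the parallel transport map studied by Terng and Thorbergsson [19].

### Motivation, Outline, Contributions

An algorithm visits only a bounded region, so a substitution could be useful even if it degenerates far from the starting point. Section 2 defines a *transfer constant* $K(v)$, which is at most $1$ for $\varphi(v)=v\odot v$ on the orthant. We ask how many variables are needed to keep $K$ bounded on a ball of radius $R$. All substitutions are $C^2$ and take at least one value in the interior of $P$.

1. For the standard simplex of dimension $n\ge2$, a bound $K(v)\le K$ on the ball forces
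$$R\le\pi\sqrt K\left(\left\lfloor\frac{N-1}{n-1}\right\rfloor+\frac12\right).$$
No bound on the derivatives of $\varphi$ is assumed (Theorem 3.3).
2. For $R\ge1$, a rational substitution in $O(nR)$ variables has $K\le4$ on the ball. The first bound is therefore tight up to an absolute factor (Corollary 4.4).
3. Suppose that $K$ is locally bounded on $\mathbb R^N$. Alternately maximize and minimize one coordinate of the simplex by warm-started gradient flow. Suitable arbitrarily small perturbations of the warm starts cause divergence within $2\lfloor (N-1)/(n-1)\rfloor+1$ solves (Theorem 3.4). Our construction survives $\Omega(N/n)$ solves.
4. For a fixed simple polytope and a fixed bound on $K$, one needs $N=\Omega(R)$ if the polytope is not flag. A flag polytope other than a combinatorial cube needs $N=\Omega(R/\log R)$ if $D\varphi$ is also bounded (Theorems 3.3 and 3.5). Combinatorial products of simplices need only $O(R)$ variables (Theorem 4.5). We have no matching construction for the remaining polytopes.

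### Notation

Except when we mention the orthant, $P$ is bounded, has nonempty interior, and has no redundant constraints. It is also *simple*: the active constraint gradients are linearly independent at every point. The standard simplex $\Delta^n$ has $c_i(x)=x_i$ for $i\le n$ and $c_{n+1}(x)=1-\sum_ix_i$.

The symbol $\odot$ denotes the componentwise product. Norms are Euclidean or operator norms unless marked otherwise. The open ball of radius $R\in(0,\infty]$ about $0\in\mathbb R^N$ is $B_R$. We write
$$P_I=\{x\in P\mid c_i(x)=0,\ i\in I\},\qquad \varphi_i=c_i\circ\varphi,\qquad Z_I=\varphi^{-1}(P_I),$$
and use $P_i$, $Z_i$ when $I=\{i\}$. Homology $H_*$ is singular homology with coefficients in $\mathbb Z/2$. A class *vanishes in* a larger space if inclusion maps it to zero.

## 2. Substitutions and their local properties

### 2.1. The transfer constant

For $x\in P$, define
$$T(x)=\{w\mid a_i^Tw=0\text{ whenever }c_i(x)=0\},\qquad \|w\|_x^2=\sum_{i:\,c_i(x)>0}\frac{(a_i^Tw)^2}{4c_i(x)}.$$
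The weak 2N conditions test $\nabla^2f(x)$ on $T(x)$. The number $\|w\|_x$ is the length of the shortest step in $y$ that accompanies $w\in T(x)$ in the linearized constraints of (SSV).

**Definition 2.1.** A *substitution* is a $C^2$ map $\varphi:B_R\to P$ whose image contains an interior point of $P$. Let $x=\varphi(v)$. The *transfer constant* $K(v)$ is the least $K\ge0$ such that, for every $C^2$ objective $f$ and every $\epsilon\ge0$,
$$\nabla F(v)=0,\quad\nabla^2F(v)\succeq-\epsilon I\quad\Longrightarrow\quad w^T\nabla^2f(x)w\ge-K\epsilon\|w\|_x^2\ \text{ for all }w\in T(x).\tag{2.1}$$
We set $K(v)=\infty$ if there is no such $K$. The substitution is *regular* if $K(\cdot)$ is locally bounded.

For $\varphi(v)=v\odot v$, test $\nabla^2F(v)$ on the vector with entries $w_i/(2v_i)$, taken to be zero where $v_i=0$. This gives $K(v)\le1$. Condition (2.1) asks for only part of the guarantee of [7], since it concerns exact critical points and ignores the signs of the multipliers. Our lower bounds use only this part, with quadratic $f$. Our construction for the simplex yields approximate 2N points of (SSV), to which the full result of [7] applies.

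**Lemma 2.2.** *Let $K(v)<\infty$ and $x=\varphi(v)$.*

*(a) Every $w\in T(x)$ has a lift $u$ with $D\varphi(v)u=w$ and $\|u\|\le\sqrt{K(v)}\,\|w\|_x$.*

*(b) If $v\in Z_I$ and $H=\sum_{i\in I}\nabla^2\varphi_i(v)$, then $T(x)\subset D\varphi(v)(\ker H)$.*

*Proof.* For $g\in\mathbb R^n$, let $f_g(x')=-\frac12(g^T(x'-x))^2$ and $b=D\varphi(v)^Tg$. At $v$, the function $f_g\circ\varphi$ has zero gradient and Hessian $-bb^T$. Hence (2.1) gives
$$|g^Tw|\le\sqrt{K(v)}\,\|w\|_x\,\|D\varphi(v)^Tg\|.$$
Thus $D\varphi(v)^Tg\mapsto g^Tw$ is a well-defined linear functional on the range of $D\varphi(v)^T$. The vector $u$ that represents it proves (a).

For (b), let $g$ be orthogonal to $D\varphi(v)(\ker H)$. Then $b$ is in the range of $H\succeq0$, so $\lambda H-bb^T\succeq0$ for large $\lambda$. Each $\varphi_i$, $i\in I$, is minimized at $v$. We can therefore apply (2.1) with $\epsilon=0$ to $f=f_g+\lambda\sum_{i\in I}c_i$, obtaining $g^Tw=0$ for all $w\in T(x)$. ∎

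*Remark 2.1.* The bound in [7, Theorem 3.6] is stated with an activity threshold $\zeta$. In that form, the conclusion of (2.1) reads $w^T\nabla^2f(x)w\ge-K\epsilon\|w\|^2/\zeta$, for all $\zeta\in(0,1]$ and all $w$ with $a_i^Tw=0$ whenever $c_i(x)\le\zeta$. This form also implies Lemma 2.2, with $K$ multiplied by a constant depending on $P$.

Indeed, the proof of (b) is unchanged if $\zeta$ is small. For (a), compactness gives $\zeta_0\in(0,1]$ such that $\{i\mid c_i(x)\le\zeta_0\}$ always lies in the active set $I$ of some vertex. Write $w=\sum_{i\in I}(a_i^Tw)d_i$ in the basis dual to $(a_i)_{i\in I}$, and lift each nonzero term using $\zeta=\frac12\min\{c_i(x),\zeta_0\}$. We use (2.1) only through Lemma 2.2, so our lower bounds hold for this form too, with constants depending on $P$.

### 2.2. Preimages of faces

We use a result of Rebjock and Boumal [17, Theorem 2.16 and Corollary 2.17]. Suppose that $\psi\ge0$ is $C^2$, that $\psi(\bar v)=0$, and that $\|\nabla\psi\|^2\ge\mu\psi$ near $\bar v$ for some $\mu>0$. Then $\psi^{-1}(0)$ is a $C^1$ submanifold near $\bar v$, with tangent space $\ker\nabla^2\psi(\bar v)$ at $\bar v$. Different components of a submanifold may have different dimensions.

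**Lemma 2.3.** *Let $\varphi$ be regular. Each nonempty $Z_I$ is a $C^1$ submanifold, closed in $B_R$, with tangent space $\ker\sum_{i\in I}\nabla^2\varphi_i(v)$ at $v$. Its codimension is everywhere at least $|I|$.*

*Proof.* Let $\bar v\in Z_I$, and let $\bar I\supset I$ be the active set at $\varphi(\bar v)$. Choose vectors $d_i$ with $a_j^Td_i=\delta_{ij}$ for $i,j\in\bar I$. Put $\psi=\sum_{i\in I}\varphi_i$.

For $v$ near $\bar v$ and $x=\varphi(v)$, the vector $w=\sum_{i\in I}c_i(x)d_i$ belongs to $T(x)$, and $\|w\|_x^2=O(\psi(v))$. Its lift $u$ satisfies
$$\psi(v)=\nabla\psi(v)^Tu\le\|\nabla\psi(v)\|\,O\big(\sqrt{\psi(v)}\big).$$
The cited result now gives the first claim.

Let $H_i=\nabla^2\varphi_i(\bar v)\succeq0$ for $i\in\bar I$. If $H_i=0$, the component of $Z_i$ through $\bar v$ is open and closed in $B_R$. It then equals $B_R$, contrary to Definition 2.1. So all $H_i$ are nonzero, and there is a vector $u$ with $u^TH_iu>0$ for all $i\in\bar I$.

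For small $t>0$, the point $x_t=\varphi(\bar v+tu)$ is interior, and $c_i(x_t)=\Theta(t^2)$ for $i\in\bar I$. Hence $d_i$ has a lift $u_i(t)$ at $\bar v+tu$ of norm $O(1/t)$. For $i,j\in\bar I$,
$$\delta_{ij}=\nabla\varphi_j(\bar v+tu)^Tu_i(t)=(H_ju+o(1))^T\big(t\,u_i(t)\big).$$
Passing to a convergent subsequence as $t\to0$ shows that the vectors $H_ju$ are linearly independent. Those with $j\in I$ lie in the range of $\sum_{i\in I}H_i$, which therefore has rank at least $|I|$. ∎

In particular, the points that a regular substitution maps to the interior of $P$ are dense in $B_R$. Lemma 2.2(a) at such a point gives $N\ge n$.

## 3. Lower bounds on the number of variables

Section 3.1 moves a homology class back and forth between the preimages of two disjoint faces. Each crossing has bounded length and keeps the class nonzero. For the simplex, a round trip also raises its degree by at least $n-1$, which can happen only finitely often in $\mathbb R^N$. Sections 3.2 and 3.3 draw the consequences. Section 3.4 treats the case in which the degree need not rise. Throughout, $\varphi$ is regular.

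### 3.1. Crossing between disjoint faces

Call an index set $J$ a *missing face* if $P_J$ is empty but $P_I$ is nonempty for every proper subset $I$ of $J$. The polytope is *flag* if every missing face has two elements.

Fix a missing face $J$ and an index $k\in J$. Since $P$ is simple, for each $j\in J$ we can choose $p_j\in P$ whose active set is exactly $J\setminus\{j\}$. On the affine hull of these points, the functions $c_j/c_j(p_j)$, $j\in J$, are barycentric coordinates. The affine hull therefore meets $P$ in the simplex $\Sigma=\operatorname{conv}\{p_j\}$. All constraints outside $J$ are positive on $\Sigma$. Define
$$\mathcal S=\varphi^{-1}(\Sigma),\qquad Z^+=Z_{J\setminus\{k\}},\qquad Z^-=Z_k,\qquad Y^\pm=Z^\pm\cap\mathcal S.$$
The sets $Z^+$ and $Z^-$ are disjoint, and $Y^+=\varphi^{-1}(p_k)$. On $\mathcal S$, define the angle
$$\theta=\arcsin\sqrt{\varphi_k/c_k(p_k)}\in[0,\pi/2].$$
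It equals $0$ exactly on $Y^-$ and $\pi/2$ exactly on $Y^+$. For $P=\Delta^n$, the set $J$ consists of all $n+1$ indices, and $\mathcal S=B_R$.

**Lemma 3.1.** *If nonempty, $\mathcal S$ is a $C^2$ submanifold, closed in $B_R$ and transversal to $Z^+$ and $Z^-$. The components of $Y^+$ have dimension at most $N-n$. The gradient of $\theta$ along $\mathcal S$ satisfies*
$$\|\operatorname{grad}\theta(v)\|\ge\frac1{\beta\sqrt{K(v)}}\qquad\text{when }0<\theta(v)<\pi/2,\tag{3.1}$$
*where $\beta$ depends only on $P$ and the choices above. For $P=\Delta^n$, we can take $\beta=1$.*

*Proof.* Let $E$ be the linear space parallel to $\Sigma$. The active set at $x\in\Sigma$ is a proper subset of $J$, so the active constraint gradients remain independent as functionals on $E$. Thus
$$T(x)+E=\mathbb R^n.\tag{3.2}$$
By Lemma 2.2(a), $\varphi$ is transversal to the affine hull of $\Sigma$. So $\mathcal S$ is a $C^2$ submanifold of dimension $N-n+|J|-1$, with tangent space $D\varphi(v)^{-1}(E)$.

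Let $v\in Y^\pm$ and $u\in\mathbb R^N$. By (3.2) and Lemmas 2.2(b) and 2.3, some $u'$ tangent to $Z^\pm$ has $D\varphi(v)(u-u')\in E$. This proves transversality. Since $Z^+$ has codimension at least $|J|-1$, the bound on $\dim Y^+$ follows.

For (3.1), put $t=\sin^2\theta(v)$ and write $x=\varphi(v)=tp_k+(1-t)q$ with $q\in\Sigma\cap P_k$. The vector $w=p_k-q$ lies in $T(x)\cap E$, and
$$\|w\|_x^2=\frac{c_k(p_k)}{4t}+\sum_{j\in J\setminus\{k\}}\frac{c_j(q)}{4(1-t)}+\sum_{i\notin J}\frac{(a_i^Tw)^2}{4c_i(x)}\le\frac{\beta^2}{4t(1-t)}$$
for a suitable $\beta$. For $\Delta^n$, equality holds with $\beta=1$. The lift of $w$ is tangent to $\mathcal S$. Along it, $t$ has derivative $1$, so $\theta$ has derivative $1/(2\sqrt{t(1-t)})$. Dividing by the bound on the length of the lift gives (3.1). ∎

By (3.1), a gradient line of $\theta$ on $\mathcal S$, parametrized by $\theta$, satisfies
$$\|dv/d\theta\|\le\beta\sqrt{K(v)}.\tag{3.3}$$
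A descending line that stays in a compact subset of $B_R$ therefore converges to a point of $Y^-$. We regard the descending line from a point of $Y^-$ as constant. The same statements hold for ascending lines and $Y^+$.

We next recall the Thom isomorphism [3, Section VI.11]. Let $Z$ be a $C^1$ submanifold of positive codimension in a manifold $X$, closed as a subset. The Thom isomorphism identifies $H_*(Z)$ with $H_*(X,X\setminus Z)$. On a component of codimension $e$, it raises degrees by $e$. Composing with the boundary map gives the *tube map*
$$\tau:H_*(Z)\to H_*(X\setminus Z),$$
which raises degrees by $e-1$. Geometrically, it replaces each point of a cycle by a small normal sphere. We need two standard properties.

- By the exact sequence of the pair, $\tau z$ vanishes in $X$, and $\tau$ is injective when $X$ is contractible.
- If a submanifold $X'\subset X$ is transversal to $Z$, the tube maps of $(X',Z\cap X')$ and $(X,Z)$ commute with the inclusions. This holds because the normal bundle of $Z$ restricts to that of $Z\cap X'$ in $X'$.

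**Lemma 3.2.** *Let $O,O'\subset B_R$ be open. Suppose that the descending line from each point of $(\mathcal S\cap O)\setminus Y^+$ stays in a compact subset of $B_R$ and has its limit in $O'$. Then there is a linear map*
$$\Gamma:H_*(Y^+\cap O)\to H_*(Y^-\cap O')$$
*with the following properties.*

*(a) If $z$ does not vanish in $Z^+$, then $\Gamma z$ does not vanish in $B_R\setminus Z^+$. In particular, it does not vanish in $Z^-$.*

*(b) Every $\Gamma z$ vanishes in $\mathcal S$.*

*(c) The map $\Gamma$ raises degrees by at least $|J|-2$.*

*The same holds for ascending lines with $+$ and $-$ exchanged, except that (c) then says only that degrees do not decrease.*

*Proof.* For $v\in(\mathcal S\cap O)\setminus Y^+$ and $s\in[0,1]$, let $\Phi(v,s)$ be the point at level $(1-s)\theta(v)$ on the descending line from $v$. At level $0$ we take the limit of the line.

We check that $\Phi$ is continuous. At positive levels this is continuous dependence on initial data, since $\operatorname{grad}\theta$ is a nonvanishing $C^1$ field there. Suppose that $\Phi(v,s)=v^*\in Y^-$, and let $\beta\sqrt K\le\Lambda$ near $v^*$. Take $\eta>0$ small. By (3.3), a line that comes within distance $\eta$ of $v^*$ at a level below $\eta/\Lambda$ stays within $2\eta$ afterwards. The line from $v$ does so, and hence so do the lines from all nearby points. This proves continuity at $(v,s)$.

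Let $\tau'$ be the tube map of $(\mathcal S\cap O,Y^+\cap O)$, and set $\Gamma=\Phi(\cdot,1)_*\tau'$. The homotopy $\Phi$ takes values in $\mathcal S\setminus Y^+$, so $\Gamma z$ and $\tau'z$ agree in that space. This gives (b).

By transversality, the image of $\Gamma z$ in $H_*(B_R\setminus Z^+)$ is the tube of the image of $z$ in $H_*(Z^+)$. The tube map of $(B_R,Z^+)$ is injective, which gives (a). Lemma 2.3 and transversality give (c). The ascending case is identical, with $Z^-$ of codimension at least one. ∎

### 3.2. The simplex and other nonflag polytopes

We allow the bound on the transfer constant to vary with the distance from the origin.

**Theorem 3.3.** *Let $\varphi:B_R\to P$ be a substitution in $N$ variables. Suppose that $K(v)\le\kappa(\|v\|)^2$ for a continuous function $\kappa:[0,R)\to(0,\infty)$.*

*(a) If $P=\Delta^n$ with $n\ge2$, then*
$$\int_0^R\frac{dr}{\kappa(r)}\le\pi\left(\left\lfloor\frac{N-1}{n-1}\right\rfloor+\frac12\right).$$

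*(b) If $P$ is any simple polytope that is not flag, the integral is at most $C_PN$, where $C_P$ depends only on $P$.*

A constant $\kappa$ gives the bounds stated in the introduction. With $R=\infty$, the theorem excludes even the growth $K(v)=O(1+\|v\|^2)$, for every $N$.

*Proof.* Choose a missing face $J$ with $|J|\ge3$. Let $\rho^*$ denote the integral, and put
$$\rho(v)=\int_0^{\|v\|}\frac{dr}{\kappa(r)},\qquad O_s=\{v\mid\rho(v)<s\}.$$
For $s<\rho^*$, the set $O_s$ has compact closure in $B_R$. By (3.3), $\rho$ changes by at most $\pi\beta/2$ along a gradient line of $\theta$.

*Reaching $Y^+$.* Let $\bar x$ be the barycenter of $\Sigma$, which is interior to $P$. For any interior point $x$, the segment $x(s)=(1-s)x+s\bar x$ satisfies $c_i(x(s))\ge s\,c_i(\bar x)$. Hence
$$\int_0^1\|\dot x(s)\|_{x(s)}\,ds\le\beta_0$$
for a constant $\beta_0$ independent of $x$.

Given $\eta>0$, choose $v\in O_\eta$ with $x=\varphi(v)$ interior. Lift the segment by taking the minimum-norm solution of $D\varphi\,\dot v=\dot x$. By Lemma 2.2(a), $\rho$ grows by at most $\beta_0$ along the lift, which ends in $\mathcal S$. Then follow the ascending line. Put
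$$s_0=\eta+\beta_0+\pi\beta/2.$$
If $s_0<\rho^*$, both curves stay in a compact subset of $B_R$ and can be completed, so $Y^+\cap O_{s_0}$ is nonempty. For $\Delta^n$ we have $\mathcal S=B_R$, so we omit the segment and take $\beta_0=0$.

*Round trips.* Let $\nu=\lfloor(N-n)/(|J|-2)\rfloor+1$. Suppose, for a contradiction, that
$$\rho^*>\beta_0+\pi\beta\left(\nu+\tfrac12\right).$$
Choose $\eta$ so that $s_0+\pi\beta\nu<\rho^*$. A point of $Y^+\cap O_{s_0}$ defines a class of degree zero that does not vanish in $Z^+$.

Apply Lemma 3.2 a total of $2\nu$ times, descending and ascending in turn. Each time, take $O=O_s$ and $O'=O_{s+\pi\beta/2}$, beginning with $s=s_0$. By parts (a) and (c), we obtain a nonzero class on $Y^+$ all of whose homogeneous parts have degree at least
$$\nu(|J|-2)>N-n.$$
This is impossible, since the components of $Y^+$ are manifolds of dimension at most $N-n$.

Thus $\rho^*\le\beta_0+\pi\beta(\nu+\frac12)$, which proves (b). For $\Delta^n$ we have $\beta_0=0$, $\beta=1$, and $\nu=\lfloor(N-1)/(n-1)\rfloor$, which proves (a). ∎

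### 3.3. Application: Divergence of warm-started gradient flow

For the simplex, the lines used above are trajectories of gradient flow on (SUB) with a linear objective. This leads to a statement in which no transfer constant appears.

Fix $v_0\in\mathbb R^N$ and $\delta>0$. A *$\delta$-run* from $v_0$ proceeds in phases $j=1,2,\dots$, with objectives $f_j(x)=(-1)^jx_1$. Phase $j$ starts at a point at distance less than $\delta$ from $v_{j-1}$ whose image does not maximize $f_j$ over $\Delta^n$. It then follows $\dot v=-\nabla(f_j\circ\varphi)(v)$. By (3.3), a bounded trajectory converges to a point $v_j$ whose image minimizes $f_j$. If the trajectory is unbounded, the run *diverges* in that phase. Some perturbation is necessary for $j\ge2$, because $v_{j-1}$ is a critical point of $f_j\circ\varphi$.

**Theorem 3.4.** *Let $n\ge2$, and let $\varphi:\mathbb R^N\to\Delta^n$ be a regular substitution. For every $v_0$ and every $\delta>0$, some $\delta$-run from $v_0$ diverges within $2\lfloor(N-1)/(n-1)\rfloor+1$ phases.*

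*Proof.* Take $k=1$ in Section 3.1, and put $\nu=\lfloor(N-1)/(n-1)\rfloor$. Suppose that no run diverges within $2\nu+1$ phases. Let $W_j$ be the open $\delta$-neighborhood of the set of all possible points $v_j$.

The set $Y^+\cap W_1$ is nonempty. For $j=1,\dots,2\nu$, the hypotheses of Lemma 3.2 hold with $O=W_j$ and $O'=W_{j+1}$, descending for odd $j$ and ascending for even $j$. As before, we obtain a nonzero class on $Y^+$ in degrees at least $\nu(n-1)>N-n$, a contradiction. ∎

The restriction $n\ge2$ is necessary: for $n=1$ and $\varphi(v)=\sin^2v$, no run diverges.

### 3.4. Flag polytopes

Suppose that $P$ is flag and that each facet is disjoint from at most one other. A facet that met all the others would contain every vertex, by the flag property and simplicity, which is impossible. So the facets form disjoint pairs, and a set of facets has a common point exactly when it contains no pair. That is, $P$ is a combinatorial cube. The next theorem therefore covers all other flag polytopes, such as polygons with at least five edges.

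**Theorem 3.5.** *Suppose that some facet of the simple polytope $P$ is disjoint from two other facets. Let $\varphi:B_R\to P$ be a substitution in $N$ variables, with $R<\infty$, $K(v)\le K$, and $\|D\varphi(v)\|\le L$. Then*
$$R\le C_P\sqrt K\,N\log(2+LR),$$
*where $C_P$ depends only on $P$.*

*Proof.* Let $P_1$ be disjoint from $P_2$ and $P_3$. Use Section 3.1 with $J=\{1,k\}$ for $k=2,3$, choosing $p_k$ to be the same point $p$ in the relative interior of $P_1$. In both cases $Z^+=Z_1$ and $Y^+=Y:=\varphi^{-1}(p)$. The manifold $\mathcal S$ for $k=2$ misses $Z_3$, and the one for $k=3$ misses $Z_2$.

Let $\ell=C\sqrt K$, with $C$ large depending on $P$. We may assume that $R\ge4\ell$. By the first step in the proof of Theorem 3.3, which does not use $|J|\ge3$, the set $Y\cap B_\ell$ is nonempty. For $r+\ell<R$, a descent followed by an ascent gives maps
$$U_k:H_*(Y\cap B_r)\to H_*(Y\cap B_{r+\ell}),\qquad k=2,3.$$
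By Lemma 3.2(a), if $z$ does not vanish in $Z_1$, then $U_kz$ does not vanish in $B_R\setminus Z_k$. By Lemma 3.2(b), $U_2z$ vanishes in $B_R\setminus Z_3$, and $U_3z$ vanishes in $B_R\setminus Z_2$.

*Doubling.* Put $X=B_R\setminus(Z_2\cup Z_3)$, which contains $Z_1$. Let $V\subset H_*(Y\cap B_r)$ be a subspace that injects into $H_*(Z_1)$. Suppose that $z,z'\in V$ and that $U_2z+U_3z'$ vanishes in $X$. Passing to $B_R\setminus Z_2$ gives $z=0$, and passing to $B_R\setminus Z_3$ gives $z'=0$.

Hence $U_2V+U_3V$ has dimension $2\dim V$ and injects into $H_*(X)$, and so also into $H_*(Z_1)$. Start from the class of a point and repeat $j=\lfloor R/(2\ell)\rfloor-1\ge1$ times. We find that
$$H_*(Y\cap B_{R/2})\to H_*(X)\quad\text{has rank at least }2^j.\tag{3.4}$$

*Counting.* Let $\gamma=\operatorname{dist}(p,P_2\cup P_3)$ and $\delta=\min\{R/2,\gamma/(2L)\}$. Tile $\mathbb R^N$ by a grid of closed cubes of diameter $\delta$. The union $Q$ of those that meet $Y\cap B_{R/2}$ lies in $X$.

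The unit ball has volume at most $(2\pi e/N)^{N/2}$, so $Q$ contains at most $(\sqrt{2\pi e}\,R/\delta)^N$ cubes. Each has $3^N$ faces, so $\dim H_*(Q)\le(13R/\delta)^N$. The map in (3.4) factors through $H_*(Q)$, which gives $j\le N\log_2(13R/\delta)$. The result follows from $R\le2\ell(j+2)$. ∎

## 4. A matching construction

We now spread the motion on the feasible set of (SSV) over many small rotations. The resulting map can degenerate only when most of the rotations are large, and this happens only far from the origin.

Since $P$ is bounded, $c$ is injective, and the feasible set of (SSV) can be identified with
$$\mathcal M=\{y\in\mathbb R^m\mid y\odot y\in c(P)\}.$$
This is a compact smooth manifold because $P$ is simple. Let $G$ denote the objective of (SSV) as a function on $\mathcal M$. A map $h:\mathbb R^N\to\mathcal M$ defines $\varphi$ by $c\circ\varphi=h\odot h$, and then $F=G\circ h$.

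**Lemma 4.1.** *Let $h$ be smooth, and suppose that $\|Dh(v)^Tz\|\ge\|z\|/\kappa$ for all $z$ tangent to $\mathcal M$ at $h(v)$. Then $K(v)\le\kappa^2$. If $\|\nabla F(v)\|\le\epsilon_1$ and $\nabla^2F(v)\succeq-\epsilon_3I$, the Riemannian derivatives of $G$ at $h(v)$ satisfy*
$$\|\operatorname{grad}G\|\le\kappa\epsilon_1,\qquad \operatorname{Hess}G\succeq-\kappa^2\big(\epsilon_3+\kappa\epsilon_1\|D^2h(v)\|\big)I.\tag{4.1}$$

*Proof.* The first inequality follows from $\nabla F=Dh^T\operatorname{grad}G$. Every tangent vector $z$ equals $Dh(v)u$ for some $u$ with $\|u\|\le\kappa\|z\|$. The second inequality then follows from
$$u^T\nabla^2F(v)u=\operatorname{Hess}G[z,z]+\langle\operatorname{grad}G,D^2h(v)[u,u]\rangle.$$

Now let $\epsilon_1=0$, $x=\varphi(v)$, and $w\in T(x)$. Put $y_i(s)=h_i(v)\sqrt{1+s\,a_i^Tw/c_i(x)}$ if $c_i(x)>0$, and $y_i(s)=0$ otherwise. For small $s$, this curve lies in $\mathcal M$ and has $G(y(s))=f(x+sw)$. Its initial velocity $z$ has norm $\|w\|_x$. Since $\operatorname{grad}G=0$, we get $w^T\nabla^2f(x)w=\operatorname{Hess}G[z,z]$. So (4.1) gives (2.1) with $K=\kappa^2$. ∎

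### 4.1. The simplex

For $P=\Delta^n$, the manifold $\mathcal M$ is the unit sphere $S^n$. We first choose $O(n)$ generators of rotations.

**Lemma 4.2.** *There is an absolute constant $C_0$ with the following property. For each $n\ge1$, there are $d\le C_0n$ and a linear map $\Omega$ from $\mathbb R^d$ to the skew-symmetric matrices of order $n+1$ such that*
$$\tfrac12\le\max_{\|\xi\|=1}z^T\Omega(\xi)y\le1\qquad\text{for all orthonormal pairs }y,z.\tag{4.2}$$

*Proof.* By the restricted isometry theorem of Candès and Plan [4, Theorem 2.3], there is a linear map $\mathcal G:\mathbb R^{(n+1)\times(n+1)}\to\mathbb R^d$ with $d\le C_0n$ such that
$$\tfrac12\|W\|_F^2\le\|\mathcal GW\|^2\le\tfrac32\|W\|_F^2\qquad\text{whenever }\operatorname{rank}W\le2.$$
Let $\Omega(\xi)$ be the skew-symmetric part of $\mathcal G^*\xi$. Then $z^T\Omega(\xi)y=\frac12\xi^T\mathcal G(zy^T-yz^T)$, and $\|zy^T-yz^T\|_F^2=2$. ∎

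Since $\Omega(\xi)y$ is orthogonal to $y$, (4.2) implies $\|\Omega(\xi)\|\le\|\xi\|$. A fully explicit choice, with the larger value $d=n(n+1)/2$, places the entries of $\xi$ above the diagonal.

Fix an integer $M\ge2$. For $v=(v^1,\dots,v^M)\in(\mathbb R^d)^M$, define
$$X_j=\frac{\Omega(v^j)}{\sqrt M},\qquad Q_j=(I+X_j)(I-X_j)^{-1},\qquad h(v)=Q_M\cdots Q_1e_1,\tag{4.3}$$
where $e_1$ is the first coordinate vector. The Cayley transforms $Q_j$ are orthogonal, so $h$ takes values in $S^n$.

**Theorem 4.3.** *The map (4.3) defines a rational substitution $\varphi$ from $\mathbb R^N$ onto $\Delta^n$, with $N=dM\le C_0nM$. For all $v$ and all $l\ge1$, we have $\|D^lh(v)\|\le2^l\,l!$. The hypothesis of Lemma 4.1 holds with $\kappa=1+\|v\|^2/M^2$. In particular,*
$$K(v)\le\big(1+\|v\|^2/M^2\big)^2.$$

*Proof.* *Upper bounds.* We have $Q_j=2(I-X_j)^{-1}-I$ and $\|(I-X_j)^{-1}\|\le1$. Fix a direction $u=(u^1,\dots,u^M)$. For $l\ge1$, the $l$th derivative of $Q_j$ along $u$ has norm at most $l!\,(2\|u^j\|/\sqrt M)^l$. The product rule and the Cauchy–Schwarz inequality give
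$$\|D^lh(v)[u,\dots,u]\|\le l!\Big(\frac2{\sqrt M}\sum_j\|u^j\|\Big)^l\le2^l\,l!\,\|u\|^l.$$

*Lower bound.* Let $z$ be a unit vector orthogonal to $h(v)$. Put
$$y_j=Q_j\cdots Q_1e_1,\qquad z_j=Q_{j+1}^T\cdots Q_M^Tz,\qquad S_j=(I+X_j)^{-1}.$$
The pair $y_j,z_j$ is orthonormal. The derivative of $Q_j$ with respect to $X_j$ in a direction $H$ is $2(I-X_j)^{-1}H(I-X_j)^{-1}$. Also $(I-X_j)^{-T}=S_j$ and $(I-X_j)^{-1}y_{j-1}=S_jy_j$. Therefore
$$z^T\partial_{v^j}h(v)[\xi]=\frac2{\sqrt M}(S_jz_j)^T\Omega(\xi)(S_jy_j).$$

The singular values of $S_j$ are at least $(1+\|X_j\|^2)^{-1/2}$. So $S_jy_j$ and $S_jz_j$ span a parallelogram of area at least $(1+\|v^j\|^2/M)^{-1}$. An alternating form evaluated on two vectors equals this area times its value on a suitably oriented orthonormal basis of their span. By (4.2) and Jensen's inequality,
$$\|Dh(v)^Tz\|^2\ge\frac1M\sum_{j=1}^M\Big(1+\frac{\|v^j\|^2}M\Big)^{-2}\ge\Big(1+\frac{\|v\|^2}{M^2}\Big)^{-2}.$$

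*Surjectivity.* For $\kappa(r)=1+r^2/M^2$, the quantities in the proof of Theorem 3.3 are
$$\rho(v)=M\arctan(\|v\|/M),\qquad\rho^*=\pi M/2.\tag{4.4}$$
Given $x\in\Delta^n$, the nonnegative vector $y$ with $y\odot y=c(x)$ is joined to $h(0)=e_1$ by a great-circle arc of length at most $\pi/2$. Along the minimum-norm lift of this arc from $v=0$, we have $\rho\le\pi/2<\rho^*$. The lift stays bounded and can be completed, so $y$ is in the image of $h$. ∎

Since $h$ is a submersion, the 2N points of (SUB) are exactly the preimages of the 2N points of (SSV). By [7, Theorem 3.3], they correspond to the weak 2N points of (LC), on all of $\mathbb R^N$.

**Corollary 4.4.** *Let $n\ge2$.*

*(a) For $1\le R<\infty$, let $N(n,R)$ be the least number of variables in a substitution $B_R\to\Delta^n$ with $K(v)\le4$ throughout. Then*
$$\frac{(n-1)R}{3\pi}\le N(n,R)\le2C_0\,nR.$$

*(b) For the substitution of Theorem 4.3 and $\delta\le1$, no $\delta$-run from $0$ diverges within $\lfloor M/2\rfloor\ge\lfloor N/(2C_0n)\rfloor$ phases.*

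*Proof.* Since $N\ge n$, Theorem 3.3(a) with $\kappa=2$ gives $R\le3\pi(N-1)/(n-1)$. For the upper bound, restrict the substitution of Theorem 4.3 to $B_R$, with $M=\max\{2,\lceil R\rceil\}\le2R$. The restricted image contains interior points because $h$ is an open map.

For (b), use (4.4). A perturbation raises $\rho$ by less than $1$, and by (3.3) a trajectory raises it by at most $\pi/2$. Throughout the first $\lfloor M/2\rfloor$ phases, we thus have $\rho\le(1+\pi/2)M/2<\rho^*$. ∎

### 4.2. Products of simplices

A simple polytope is a *combinatorial product of simplices* if its missing faces $J_1,\dots,J_r$ partition $\{1,\dots,m\}$. At a vertex, exactly one constraint in each $J_j$ is then inactive, so $m=n+r$. Combinatorially equivalent simple polytopes are known to be diffeomorphic [5]. For products of simplices, the map we need can be written down.

**Theorem 4.5.** *Let $P$ be a combinatorial product of simplices. For each $1\le R<\infty$, there is a rational substitution from $\mathbb R^N$ onto $P$ with $N\le2C_0nR$, such that $K(v)$ and $\|D\varphi(v)\|$ are bounded on $B_R$ by a constant depending only on $P$.*

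*Proof.* Let $\mathcal T$ be the set of $t\in\mathbb R^m$ with $t\ge0$ and $\sum_{i\in J_j}t_i=1$ for each $j$. For $t\in\mathcal T$, consider the square linear system in $(x,\sigma)\in\mathbb R^{n+r}$,
$$c_i(x)=\sigma_jt_i\qquad(i\in J_j,\ j=1,\dots,r).\tag{4.5}$$

First let $t$ lie on a closed edge of $\mathcal T$, along which $t_i$ and $t_{i'}$ vary for some $i,i'\in J_j$. The $n-1$ indices at which $t$ vanishes throughout this edge define an edge of $P$, with one end on $P_i$ and the other on $P_{i'}$. In a null vector $(w,\sigma)$ of the system, $w$ is parallel to that edge. If $w\ne0$, then
$$0>(a_i^Tw)(a_{i'}^Tw)=\sigma_j^2t_it_{i'}\ge0,$$
a contradiction. So $w=0$, and then $\sigma=0$.

The determinant of (4.5) is thus nonzero on all edges of $\mathcal T$, and it has one sign at all vertices. It is linear in each block of $t$, so it has that sign on all of $\mathcal T$. The solution $(x(t),\sigma(t))$ is therefore a smooth rational function on $\mathcal T$.

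Every $x\in P$ solves (4.5) with $\sigma_j=\sum_{i\in J_j}c_i(x)>0$ and a suitable $t$. The set of $t$ with $\sigma(t)>0$ is thus nonempty, and it is open. It is also closed, since $\sigma(t)\ge0$ implies $x(t)\in P$ and hence $\sigma(t)>0$. So it is all of $\mathcal T$.

It follows that scaling the $j$th block of $\hat y$ by $\sqrt{\sigma_j(\hat y\odot\hat y)}$ is a diffeomorphism from $\prod_jS^{|J_j|-1}$ to $\mathcal M$. Its inverse normalizes each block. By compactness, both maps have bounded derivatives. Compose this diffeomorphism with one copy of (4.3) for each sphere, taking $M=\max\{2,\lceil R\rceil\}$, and apply Lemma 4.1. ∎

If some $|J_j|\ge3$, Theorem 3.3(b) shows that linear growth in $R$ is necessary. Otherwise $P$ is a combinatorial cube. Each sphere is then a circle, and the maps $(\cos v_j,\sin v_j)$ give bounded constants with $N=n$.

### 4.3. Implications for algorithmic complexity

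Let $f$ be $C^3$ near $\Delta^n$, and use the substitution of Theorem 4.3. The Hessian of $F$ then has a Lipschitz constant independent of $M$. Apply cubic regularization [15] from $v=0$. A step $s$ decreases $F$ by at least a constant times $\|s\|^3$. The new iterate has gradient norm $O(\|s\|^2)$ and smallest Hessian eigenvalue at least $-O(\|s\|)$.

For $\epsilon\in(0,1]$, stop after the first step with $\|s\|\le\sqrt\epsilon$. There are $O(\epsilon^{-3/2})$ earlier steps, and their total length is at most $\epsilon^{-1}\sum\|s\|^3=O(1/\epsilon)$. A suitable $M=O(1/\epsilon)$ therefore keeps every iterate in $B_M$, where $\kappa\le2$.

By (4.1), the output gives an exactly feasible point of (SSV) with first-order error $O(\epsilon)$ and second-order error $O(\sqrt\epsilon)$. The transfer to (LC) is then provided by [7, Theorem 3.6]. So a single unconstrained formulation in $O(n/\epsilon)$ variables suffices for this method. We do not claim that any particular method needs this many variables on a single problem.

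## 5. Conclusions

The second-order guarantee of squared variables extends to an unconstrained formulation of the simplex, but only at a cost. Keeping the transfer constant bounded on a ball of radius $R$ takes $\Theta(nR)$ variables. A regular formulation in $N$ variables can be made to diverge within $O(N/n)$ warm-started solves, and this order is sharp. These limits concern fixed substitutions. They do not affect methods that keep the equality constraints of (SSV) or recenter the parametrization.

For simple polytopes that are not combinatorial products of simplices, we have proved only lower bounds. Even for the pentagon, we do not know whether adding variables can keep both the transfer constant and the derivative uniformly bounded on arbitrarily large balls.

## References

[1] R. Bott and H. Samelson, *Applications of the theory of Morse to symmetric spaces*, Amer. J. Math., 80 (1958).

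[2] M. J. Box, *A comparison of several current optimization methods, and the use of transformations in constrained problems*, Comput. J., 9 (1966).

[3] G. E. Bredon, *Topology and Geometry*, Springer, 1993.

[4] E. J. Candès and Y. Plan, *Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements*, IEEE Trans. Inform. Theory, 57 (2011).

[5] M. W. Davis, *When are two Coxeter orbifolds diffeomorphic?*, Michigan Math. J., 63 (2014).

[6] M. Davis, T. Januszkiewicz, and R. Scott, *Nonpositive curvature of blow-ups*, Selecta Math., 4 (1998).

[7] L. Ding and S. J. Wright, *On squared-variable formulations*, arXiv:2310.01784.

[8] D. H. Gottlieb, *Robots and fibre bundles*, Bull. Soc. Math. Belg., 38 (1986).

[9] M. Gromov, *Homotopical effects of dilatation*, J. Differential Geom., 13 (1978).

[10] K. Grove and S. Halperin, *Dupin hypersurfaces, group actions and the double mapping cylinder*, J. Differential Geom., 26 (1987).

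[11] S. Kumar, A. Rahman, A. Srivastava, and P.-A. Absil, *Smooth reparameterizations of functions on simplicial product spaces: Applications to probabilistic tensor decomposition and functional data registration*, arXiv:2608.02576.

[12] E. Levin, J. Kileel, and N. Boumal, *The effect of smooth parametrizations on nonconvex optimization landscapes*, arXiv:2207.03512.

[13] M. Lezcano-Casado, *Trivializations for gradient-based optimization on manifolds*, in Advances in Neural Information Processing Systems 32, 2019.

[14] Q. Li, D. McKenzie, and W. Yin, *From the simplex to the sphere: Faster constrained optimization using the Hadamard parametrization*, arXiv:2112.05273.

[15] Y. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006).

[16] P. J. Rabier, *Ehresmann fibrations and Palais–Smale conditions for morphisms of Finsler manifolds*, Ann. of Math., 146 (1997).

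[17] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions*, Math. Program.; arXiv:2303.00096.

[18] J.-P. Serre, *Homologie singulière des espaces fibrés*, Ann. of Math., 54 (1951).

[19] C.-L. Terng and G. Thorbergsson, *Submanifold geometry in symmetric spaces*, J. Differential Geom., 42 (1995).
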